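# AN EVIDENCE THRESHOLD FOR ERRORS IN RANDOM BAYESIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

An agent's Bayesian network will usually omit some cause or some arrow. [Williamson 2001, §3] tests by simulation how much this matters. He generates a random network, damages it slightly, observes half of the variables, and checks whether the probabilities of the others have moved by less than 0.05. With up to ten nodes, the success rate after removing one node falls as the network grows, and he infers that a large network with a node missing is likely to be useless.

The experiment holds one parameter fixed: the proportion $\alpha$ of variables observed. I ask what happens in large networks as $\alpha$ varies. For binary variables, a fixed arrow probability of at most $1/2$, and independent uniform specifiers, there is a sharp threshold at

$$\alpha_c=\frac1{2\ln2}=0.7213\ldots$$

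I describe the experiment in §1 and prove a general estimate in §2. In §3 I show that below $\alpha_c$ the removal of a random node or arrow is asymptotically harmless. In particular, at $\alpha=1/2$ the success rate tends to 100%, so the simulated trend must eventually reverse.

In §4 I show that above $\alpha_c$, when symptom values are chosen uniformly as in the simulations, the posterior condenses onto clusters with Poisson–Dirichlet weights. From this I obtain in §5 the exact limiting law of the largest error caused by one missing arrow. That error jumps from $0$ to $1/6$ as $\alpha$ crosses $\alpha_c$. It vanishes again if the symptom values are drawn from the true distribution. In §6 I show that, above $\alpha_c$ and with uniform symptom values, one missing node whose arrows are not re-routed causes an error of at least $1/2-o(1)$.

## 1 RANDOM NETWORKS

### 1.1 The Experiment

I formalise Williamson's description as follows. Fix $0<\rho\le1/2$ and $0<\alpha<1$; his values are $\rho=\alpha=1/2$.

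The objective network $p^*$ has binary variables $C_1,\dots,C_N$. The parent set $D_j$ contains each $i<j$ independently with probability $\rho$. The table of node $j$ has one *row* for each state $d$ of $D_j$, and the specifiers $p^*(C_j=1\mid d)$ are independent and uniform on $[0,1]$.

Each node is independently a *symptom* with probability $\alpha$. Write $O$ for the set of symptoms and $H$ for the remaining, *hidden*, nodes. Unless I say otherwise, the state $s$ of $O$ is uniformly random.

The agent's network $p$ is obtained by one of four kinds of damage:

- removing a uniformly random node $v$, which is then not allowed to be a symptom;
- doing the same but *re-routing*, so that the children of $v$ inherit its parents;
- removing a uniformly random arrow;
- perturbing the table of a uniformly random node, adding $\pm0.03$ to each specifier with independent fair signs and reflecting at $0$ and $1$.

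In the first three cases the agent's specifiers are the objective conditional probabilities given the new parents. Her *error* is

$$\Delta_N=\max_i\,\bigl|p(C_i=1\mid s)-p^*(C_i=1\mid s)\bigr|,$$

where $i$ ranges over the surviving hidden nodes. A trial succeeds if $\Delta_N<0.05$.

### 1.2 Earlier Work

[Henrion et al. 1996] report experiments in which diagnosis is insensitive to noisy specifiers. [Chan & Darwiche 2002] bound the effect of a parameter change in a given network, and [Wright & Smith 2018] treat arrow deletion by total variation. I know of no earlier determination of the large-network limit of Williamson's experiment, or of a threshold in it.

The closest mathematics concerns random weights on trees. The fractional moment method of §2 comes from [Kahane & Peyrière 1976], and the effect it detects is akin to the channel resolvability of [Han & Verdú 1993]. Freezing on trees goes back to [Derrida & Spohn 1988]. Poisson–Dirichlet limits there are proved in [Barral et al. 2012], [Jagannath 2016] and [Mallein 2018], and an inference version is studied in [Kim & Lamacraft 2024]. The integration by parts in §4.2 adapts the idea of [Ghirlanda & Guerra 1998], which Jagannath applies to Gaussian trees.

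These theorems do not cover our problem. States with different histories reuse the same rows, so the weights do not live on a tree. Moreover, two posteriors must be compared, and the agent's specifiers are themselves posteriors, depending on the earlier tables.

### 1.3 Conventions

For $x\in\{0,1\}^N$ put $U_j(x)=p^*(x_j\mid x_{D_j})$, the $j$th *entry* along $x$. Thus $p^*(x)=\prod_jU_j(x)$. Let $\Omega$ be the set of states agreeing with $s$, and let $\mu=p^*(\cdot\mid s)$. Write $x^{(u)}$ for $x$ with coordinate $u$ flipped.

Distances are Hamming distances. For $\delta\le1/2$, a ball of radius $\delta n$ in $\{0,1\}^n$ has at most $e^{h(\delta)n}$ points, where $h$ is binary entropy in nats. I ignore integer parts. Fix $\kappa\in(1-\rho,1)$. There is a constant $B$ such that

$$P(x,y\text{ differ at fewer than two members of }D_j)\le B\kappa^{\operatorname{dist}(x_{<j},\,y_{<j})}.\tag{1}$$

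An event is *negligible* if its probability is $O(e^{-cN})$ for some $c>0$. 'With high probability' means with probability $1-o(1)$. The randomness of $O$ will be used only in showing that events are negligible. The results therefore survive conditioning on any event concerning $O$ that has probability at least $1/N$. This accommodates both the requirement $v\notin O$ and Williamson's fixed number of symptoms.

To choose an arrow, mark a uniformly random parent $u_j$ of each node that has parents, and select node $J$ with probability proportional to $|D_J|$. By the law of large numbers we may, at a cost of $o(1)$ in total variation, take $J$ independent of everything else, with $P(J=j)$ proportional to $j-1$. I do so throughout.

## 2 CASCADES

The following framework covers both the objective and the damaged networks. Take a filtration $(\mathcal F_n)$. At step $n$, independently of the past, node $n$ becomes a symptom with probability $a$ and then receives a uniform value. Each $x\in\{0,1\}^n$ receives a positive $\mathcal F_n$-measurable weight $V_n(x)$.

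Call this a *cascade of density $a$* if there are constants $B\ge1$ and $\kappa<1$ such that, conditional on $\mathcal F_{n-1}$ and the evidence at $n$,

$$EV_n(x)=1,\qquad V_n(x)\le B,\qquad EV_n(x)^{-1/2}\le B,$$

$$|\operatorname{Cov}(V_n(x),V_n(y))|\le B\kappa^{\operatorname{dist}(x_{<n},\,y_{<n})}.$$

Call it *subcritical* if, under the same conditioning, $E[V_n(x)\ln V_n(x)]\le K$ for a constant $K<(1-a)\ln2$.

For prefixes $x$ of length $n$ that agree with the evidence, put

$$W_n(x)=2^{-|H\cap[1,n]|}\prod_{j\le n}V_j(x_{\le j}),\qquad Z_n=\sum_xW_n(x),\qquad\mu_n=W_n/Z_n.$$

> **FORGETTING.** In a subcritical cascade, $EZ_n^r$ is bounded in $n$ for some $r>1$. For all $\varepsilon,\eta>0$ there is $c>0$ such that, outside a negligible event, $|\ln Z_N|\le\varepsilon N$ and
> $$|\mu_N(x_i=1)-\mu_n(x_i=1)|\le e^{-cN}$$
> for all $\eta N\le n\le N$ and all hidden $i$. Here $\mu_n(x_i=1)$ is read as $1/2$ when $i>n$.

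**Proof.** The weights are bounded, so $EV^r\le1+(r-1)K+O((r-1)^2)$. We can therefore fix $r\in(1,2)$ and $\theta<1$ with $(a+(1-a)2^{1-r})EV_n(x)^r\le\theta$. It follows that $E\sum_xW_n(x)^r\le\theta^n$.

Let $Y^i_n=\sum_xW_n(x)(2x_i-1)$ if $i\le n$ is hidden, and $Y^i_n=0$ otherwise. Both $Z_n$ and $Y_n^i$ are martingales. Let $X$ be the increment of either from $n$ to $n+1$. Splitting pairs at distance $\delta n$, its conditional variance is at most

$$B\sum_{x,y}W_n(x)W_n(y)\kappa^{\operatorname{dist}(x,y)}\le B\Bigl(e^{h(\delta)n}\sum_xW_n(x)^2+\kappa^{\delta n}Z_n^2\Bigr).$$

Choose $\delta$ with $e^{h(\delta)}\theta<1$. Raising to the power $r/2$, and using $(\sum W^2)^{r/2}\le\sum W^r$, gives

$$E|X|^r\le Ce^{-cn}(1+EZ_n^r).$$

For martingale differences and $1\le r\le2$ we have $E|\sum X_k|^r\le2\sum E|X_k|^r$ [von Bahr & Esseen 1965]. The discrete Gronwall inequality now bounds $EZ_n^r$, and then

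$$E|Z_N-Z_n|^r+E|Y^i_N-Y^i_n|^r\le Ce^{-cn}.\tag{2}$$

Next we bound $Z_N$ below. Given $\mathcal F_n$, the process $(Z_k/Z_n)_{k\ge n}$ is a convex combination of total masses of cascades with the same constants. Its conditional $r$th moments are thus at most $C$. If $q$ is the conditional probability that it never falls below $1/2$, optional stopping and Hölder's inequality give $1\le\frac12+C^{1/r}q^{1-1/r}$. So $q$ is bounded away from zero.

Let $\sigma_0=0$, and let $\sigma_{l+1}$ be the first later time at which $Z$ is below $Z_{\sigma_l}/2$. For any $\delta>0$, it is negligible that the number $k$ of these halvings exceeds $\delta N$. Also

$$Z_N\ge2^{-k-1}\prod_{l=1}^kZ_{\sigma_l}/Z_{\sigma_l-1}.$$

Each one-step ratio $Z_n/Z_{n-1}$ is a convex combination of weights, so its conditional moment of order $-1/2$ is at most $B$. The probability that some set of at most $\delta N$ ratios has product below $e^{-\varepsilon N/2}$ is therefore at most $e^{h(\delta)N}B^{\delta N}e^{-\varepsilon N/4}$. Taking $\delta$ small shows that $Z_N<e^{-\varepsilon N}$ is negligible. Markov's inequality gives the upper bound on $Z_N$.

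Finally,

$$|Y^i_N/Z_N-Y^i_n/Z_n|\le\bigl(|Y^i_N-Y^i_n|+|Z_N-Z_n|\bigr)/Z_N.$$

Apply (2), the lower bound on $Z_N$ with $\varepsilon$ small, and a union bound over $i$ and $n$. ∎

By (1), the weights $V_j=2U_j$ form a cascade, with $\mu_N=\mu$ and $Z_N=2^{|O|}p^*(s)$. Here $E[V\ln V]=\ln2-\frac12$, so the cascade is subcritical exactly when $\alpha<\alpha_c$. The threshold thus compares the mean entropy of a row, half a nat, with the $\alpha\ln2$ nats per node needed to specify the symptoms.

## 3 BELOW THE THRESHOLD

> **ROBUSTNESS.** Let $\alpha<\alpha_c$.
>
> (i) For each of the four kinds of damage, $\Delta_N\to0$ in probability.
>
> (ii) Suppose instead that each node is removed independently with probability $1/2$, with or without re-routing; or that each arrow is so removed; or that each table is so perturbed. Then with high probability the error is $o(1)$ at all but $o(N)$ hidden variables.
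>
> Both statements also hold if $s$ is drawn from $p^*$.

**Proof.** I claim that twice the entries of $p$ form a subcritical cascade. Condition on which nodes are removed, and on $J$ if one arrow is removed. Index the cascade by the surviving nodes, and let the filtration contain the objective network up to the current node.

Perturbation with reflection preserves the uniform law, so perturbed tables need no further argument. If node $j$ has new parents $D_j'$, all earlier than $j$, then

$$p(x_j\mid x_{D_j'})=\sum_dp^*(d\mid x_{D_j'})\,p^*(x_j\mid d).$$

Given the graph, the coefficients depend only on tables before $j$. Conditional on those tables, the entry is a convex combination of independent uniform variables. Jensen's inequality supplies the moment conditions, including $E[V\ln V]\le\ln2-\frac12$.

If $x$ and $y$ differ somewhere in $D_j\cap D_j'$, their entries use disjoint sets of rows and are conditionally independent. The covariance condition follows from (1), with $\rho/2$ in place of $\rho$ when half the arrows are removed. This proves the claim.

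For (i), the first altered node lies beyond $n=\eta N$ with probability at least $1-\eta-o(1)$. In that case $p$ and $p^*$ have the same $\mu_n$, and Forgetting makes $\Delta_N$ exponentially small. Now let $\eta\to0$.

For (ii), Forgetting puts both posteriors exponentially close to $1/2$ at every hidden node beyond $\eta N$. When half the nodes are removed, the objective cascade has density $\alpha/2$ and is still subcritical.

Drawing $s$ from $p^*$ multiplies the joint law by $2^{|O|}p^*(s)$, which is bounded in $L^r$. By Hölder's inequality, negligible events remain negligible. ∎

## 4 ABOVE THE THRESHOLD

From now on $\alpha>\alpha_c$. Let $m\in(0,1)$ be the unique solution of

$$\ln(1+m)-\frac m{1+m}=(1-\alpha)\ln2.$$

Let $(w_k)$ have the Poisson–Dirichlet law $PD(m,0)$. That is, $w_k$ is proportional to $\Gamma_k^{-1/m}$ and $\sum w_k=1$, where the $\Gamma_k$ are the successive points of a unit Poisson process on $(0,\infty)$.

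Independently, take independent variables $A_k$ with density $(1+m)u^m$ on $[0,1]$, uniform variables $A_k'$, and fair bits $\xi_k$. Put

$$L_k=\frac{A_k+A_k'}{2A_k},\qquad w_k'=\frac{w_kL_k}{\sum_lw_lL_l},\qquad T=\frac12\sum_k|w_k-w_k'|.$$

### 4.1 The Probability of the Evidence

For §6 we need a slightly more general network. Suppose each node independently, with probability $\pi$, has its specifiers distributed as $\bar U=(U+U')/2$, where $U,U'$ are independent and uniform. Put

$$\phi_\pi(\beta)=(1-\alpha)\ln2+(1-\pi)\ln EU^\beta+\pi\ln E\bar U^\beta,$$

and let $b_\pi$ minimise $\phi_\pi(\beta)/\beta$ on $(0,1]$. By strict convexity, $\phi_\pi-\beta\phi_\pi'$ is positive on $(0,b_\pi)$, and it vanishes at $b_\pi$ if $b_\pi<1$. Since $EU^\beta=1/(1+\beta)$, we have $b_0=m$.

Moreover $b_\pi\ge m$. To see this, write $\phi_\pi=\phi_0+\pi g$, where $g(\beta)=\ln(4-2^{1-\beta})-\ln(2+\beta)$. Then $g(0)=0$ and

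$$g''(\beta)=\frac1{(2+\beta)^2}-\frac{(\ln2)^2}{4\sinh^2(\frac12(1+\beta)\ln2)}.$$

This is negative on $[0,1]$, because $2\sinh(\frac12(1+\beta)\ln2)<(2+\beta)\ln2$ there: check the endpoints and use convexity. So $g(\beta)/\beta$ decreases, and $\phi_\pi(\beta)/\beta$ strictly decreases on $(0,m]$.

> **LIKELIHOOD.** Write $\phi=\phi_\pi$ and $b=b_\pi$. For every $\varepsilon>0$, outside a negligible event, the network gives $s$ probability at least $e^{N(\phi(b)/b-\varepsilon)}$. If $b<1$, it gives some single state in $\Omega$ at least this probability.

**Proof.** For $\beta<b$, raise each entry to the power $\beta$ and normalise it to have mean one given the node's type. This gives a cascade with

$$E[V\ln V]=(1-\alpha)\ln2-(\phi(\beta)-\beta\phi'(\beta)),$$

which is subcritical. Let $S(\beta)$ be the sum of the $\beta$th powers of the probabilities of the states in $\Omega$. By Forgetting and Hoeffding's inequality, $N^{-1}\ln S(\beta)$ is arbitrarily close to $\phi(\beta)$ outside a negligible event.

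Take $\beta_1<\beta_2<b$, and let $\sigma$ be the slope of $\ln S$ between them. The largest probability is at least $e^\sigma$. By convexity, $\ln S(1)\ge\ln S(\beta_2)+(1-\beta_2)\sigma$. Letting $\beta_1,\beta_2$ approach $b$ gives the exponents $\phi'(b)$ and $\phi(b)+(1-b)\phi'(b)$ respectively. The second always equals $\phi(b)/b$, and so does the first if $b<1$. ∎

### 4.2 Clusters

A *replica* is a sample from $\mu$, and $\langle\cdot\rangle$ denotes the average over independent replicas. Probabilities concerning replicas also include the randomness of the network and the evidence.

Likelihood with $\pi=0$ shows that for every $\varepsilon>0$, outside a negligible event,

$$\mu(x)\le\mu(x)^m\le e^{\varepsilon N}\,2^{-|H|}\prod_j(1+m)U_j(x)^m\qquad(x\in\Omega).\tag{3}$$

Let $Q$ be the law under which $x$ is uniform on $\Omega$, its $N$ entries have density $(1+m)u^m$, and all else is unchanged. Summing (3) over an event and taking expectations gives a *transfer principle*: what is negligible under $Q$ is negligible for a replica.

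Put $\bar u=(1+m)/(2+m)$ and $\gamma=\bar u-\frac12>0$. By Hoeffding's inequality and transfer, outside a negligible event a replica satisfies, for all $n$,

$$\Bigl|\sum_{j\le n}U_j(x)-n\bar u\Bigr|\le\varepsilon N,\qquad\Bigl|\sum_{j\le n,\ j\in O}U_j(x)-\alpha n\bar u\Bigr|\le\varepsilon N.\tag{4}$$

Let $\chi_j(x,y)$ indicate that $x$ and $y$ agree on $D_j\cup\{j\}$, and let $R(x,y)=N^{-1}\sum_j\chi_j(x,y)$. Let $\tau(x,y)$ be the first $n$ with $\operatorname{dist}(x_{\le n},y_{\le n})\ge\delta N$, or $N$ if there is none. The next result says that two replicas behave like paths in a tree.

> **BRANCHING.** For every $\eta>0$ and all sufficiently small $\delta>0$, two replicas satisfy, outside a negligible event,
> $$\sum_j\bigl|\chi_j(x,y)-\mathbf 1[j\le\tau]\bigr|\le\eta N.$$
> In particular $|\tau-RN|\le\eta N$.

**Proof.** For fixed $x,y$, the events $\chi_j=1$ with $j>\tau$ are independent, each of probability at most $(1-\rho)^{\delta N}$. So at least $\eta N/2$ of them occur with probability at most $2^N(1-\rho)^{\delta\eta N^2/2}$. This survives a union bound over all $4^N$ pairs.

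Under $Q$, given $x$ and the graph, the entries along any fixed $y$ are independent. They satisfy $EU_j(y)\le\frac12+\gamma\chi_j(x,y)$. Take $\delta$ with $h(\delta)<\varepsilon^2$. By Hoeffding's inequality and a union bound, outside a negligible event,

$$\sum_{j\le n}U_j(y)\le\frac n2+\gamma\sum_{j\le n}\chi_j(x,y)+\varepsilon N$$

for every $n$ and every $y_{\le n}$ within distance $\delta N$ of $x_{\le n}$. Transfer this statement to the replica $x$, and apply it to the replica $y$ with $n=\tau$. Comparison with (4) for $y$ gives $\gamma\sum_{j\le\tau}(1-\chi_j)\le2\varepsilon N$. Take $\varepsilon=\gamma\eta/4$. ∎

> **CONDENSATION.** For two replicas, $\min(R,1-R)\to0$ in probability. For any fixed number of replicas, $R>1/2$ is with high probability an equivalence relation. Its partition converges in law to that obtained by sampling labels independently from $(w_k)$.

**Proof.** Condition on the graph and the evidence. Let $F$ be a bounded function of $n$ replicas that does not depend on the tables. For a symptom $j$ and a row $d$, the variable $u=p^*(s_j\mid d)$ is uniform. Put $G=\langle F\,\mathbf 1[x^1_{D_j}=d]\rangle$. Integration by parts gives $E[(2u-1)G]=E[u(1-u)\,\partial G/\partial u]$. Differentiating and summing over $d$,

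$$E\bigl\langle F\,(2U_j(x^1)-1)\bigr\rangle=E\Bigl\langle F\,(1-U_j(x^1))\Bigl(\sum_{l\le n}\chi_j(x^1,x^l)-n\chi_j(x^1,x^{n+1})\Bigr)\Bigr\rangle.$$

Sum over the symptoms $j\le tN$ and remove the conditioning. Write $R_{1l}=R(x^1,x^l)$. By Branching, $\chi_j(x^1,x^l)$ can be replaced by $\mathbf 1[j\le R_{1l}N]$ at an expected cost of $o(N)$. The resulting sums are evaluated by (4). Since $(2\bar u-1)/(1-\bar u)=m$, we obtain

$$mt\,E\langle F\rangle=E\Bigl\langle F\Bigl(\sum_{l\le n}\min(R_{1l},t)-n\min(R_{1,n+1},t)\Bigr)\Bigr\rangle+o(1).\tag{5}$$

With $n=1$ and $F=1$, this says that $E\langle\min(R_{12},t)\rangle\to(1-m)t$. Now $\min(R,1-R)=2\min(R,\frac12)-R$, so the first assertion follows. The second follows because $1-R$ satisfies the triangle inequality.

Finally take $t=1$ in (5), and let $F$ indicate a given partition of the first $n$ replicas. In the limit, the next replica joins a block of size $n_1$ with conditional probability $(n_1-m)/n$. This seating rule generates exactly the partition sampled from $PD(m,0)$ [Pitman 2006, §3.2]. ∎

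I call replicas with $R>1/2$ *equivalent*. Equivalent replicas differ in $o(N)$ places, since $\operatorname{dist}(x,y)\le N(1-R)$. The seating rule also gives $E\sum w_k^2=1-m$.

### 4.3 Rows and Mixtures

Fix a node $v$, and pair the rows of each child of $v$ that differ only in the value of $v$. We shall use two auxiliary networks.

- The *shuffled* network $p^\circ$ exchanges the two rows in each pair, independently with probability $1/2$. It has the same law as $p^*$.
- The *averaged* network $\bar p$ replaces each pair by its average, and makes $v$ an isolated fair coin.

Also define

$$\bar L_j(x)=\frac{U_j(x)+U_j(x^{(u_j)})}{2U_j(x)},$$

with $\bar L_j=1$ if $j$ has no parents.

> **SEPARATION.** Fix $K$ and $\delta,\eta>0$, and let $n\le N$. Take $K$ independent replicas, each from $p^*(\cdot\mid s)$ or $p^\circ(\cdot\mid s)$. Outside a negligible event, if their prefixes of length $n$ are pairwise at distance at least $\delta N$, then:
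>
> (i) each pattern in $\{0,1\}^K$ occurs at $2^{-K}|H\cap(n,N]|\pm\eta N$ of the hidden nodes beyond $n$;
>
> (ii) if all the replicas come from $p^*$, then for any given bounded measurable $f$,
> $$\Bigl|\sum_{j>n}P(J=j)\bigl[f(\bar L_j(x^1),\dots,\bar L_j(x^K))-Ef(L_1,\dots,L_K)\bigr]\Bigr|\le\eta.$$

**Proof.** After rescaling, each assertion has the form $|\sum_{j>n}Y_j|\le\eta N$ with $|Y_j|\le1$ and $\eta\le1$. Apply (3) to each replica, writing $V_j^l$ for the $j$th factor in the product for replica $l$. The normalised sum over each replica's prefixes has mean one, so it is at most $e^{\varepsilon N}$ outside a negligible event.

Fix the evidence, the networks up to $n$, and separated prefixes. The remaining normalised sum is an average over uniform hidden bits beyond $n$.

At a node $j>n$, by (1), the paths differ pairwise in at least two parents, except with probability $O(\kappa^{\delta N})$. When they do, different paths involve disjoint rows, even allowing for a flip of $u_j$ or a shuffle at $v$. Weighting by $\prod_lV^l_j$ then leaves the hidden bits independent and fair. In case (ii) it makes the pairs $(U_j(x^l),U_j((x^l)^{(u_j)}))$ independent copies of $(A_1,A_1')$. Thus $Y_j$ has weighted mean zero. For $|t|\le1$, conditional on everything before $j$,

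$$E\Bigl[e^{tY_j}\prod_lV^l_j\Bigr]\le e^{t^2/2}+O(\kappa^{\delta N}).$$

Multiply over $j$ and take $t=\pm\eta$. The expected weight of the violating suffixes is $O(e^{-\eta^2N/2})$. This outweighs the factor $e^{2K\varepsilon N}$ when $\varepsilon$ is small. ∎

When a parent $u$ of $j$ is dropped, the agent mixes two rows, with coefficient $\lambda=p^*(x_u\mid x_{D_j\setminus u})$ on the first. Call the arrow $u\to j$ *uneven at $x$* if $|\lambda-\frac12|>N^{-2}$. If it is not uneven, her entry is within a factor $1\pm2N^{-2}$ of the plain average.

The coefficient $\lambda$ is itself a posterior, with evidence of density $\rho<\alpha_c$. We need to control it along the highly atypical states that $\mu$ selects.

> **EVEN MIXTURES.** Let $V_j(x)$ be the $j$th entry of $p^*$, or let it be that of $\bar p$ for all $j$, raised to a power $\beta_j\in(0,1]$ and normalised to have mean one given the graph. Let $Q'$ have density $\prod_jV_j(x)$ relative to the law of the network and an independent uniform $x$. For every $\eta>0$, it is negligible under $Q'$ that some arrow $u\to j$ with $u>\eta N$ is uneven at $x$.

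**Proof.** Fix $u$ and $j$. Regard $x_{D_j\setminus u}$ as evidence for the network on the first $j-1$ nodes. Without the weighting, and given $u\in D_j$, this is our experiment with density $\rho$, conditioned on $u$ being hidden. By Forgetting, the event $\mathcal E$ that $u$ is hidden and its posterior differs from $1/2$ by more than $N^{-2}$ is negligible in that experiment.

The weights from $j$ onwards integrate to one. Averaging the earlier weights over the unobserved coordinates gives the total mass $Z'$ of a cascade of density $\rho$. This cascade is subcritical: $E[V\ln V]$ increases with the exponent, and at exponent $1$ it is at most $\ln2-\frac12<(1-\rho)\ln2$.

The required probability is at most $(1-\rho)^{-1}E[Z'\mathbf 1_{\mathcal E}]$. It is negligible by Hölder's inequality and the $L^r$ bound on $Z'$. Now sum over $u$ and $j$. ∎

## 5 A MISSING ARROW

### 5.1 Uniform Symptom Values

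> **THE COST OF AN ARROW.** Let $\alpha>\alpha_c$, let $s$ be uniform, and remove one random arrow. Then $\Delta_N\to T$ in distribution. For a uniformly random hidden node $I$,
> $$\bigl(p^*(C_I=1\mid s),\ p(C_I=1\mid s)\bigr)\to\Bigl(\sum_kw_k\xi_k,\ \sum_kw_k'\xi_k\Bigr)$$
> in distribution. We have $T>0$ almost surely, and $T\to1/6$ in probability as $\alpha\downarrow\alpha_c$.

So the limiting success rate is $1$ just below the threshold and arbitrarily near $0$ just above it. The second limit shows that the error is spread over a positive proportion of the variables, although only one table has changed.

**Proof.** Put $L(x)=p(x_J\mid x_{D_J\setminus u_J})/U_J(x)$, so that $p(\cdot\mid s)=\mu L/\langle L\rangle$. We have $P(u_J\le\eta N)\le2\eta+o(1)$. So Even Mixtures and transfer show that a replica has $L=(1+o(1))\bar L_J$ with high probability.

Take independent uniform hidden nodes $I_1,\dots,I_M$ and any fixed number of replicas. Equivalent replicas have $R=1-o(1)$. With high probability they therefore agree on $D_J\cup\{J\}$ and at each $I_t$.

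Inequivalent replicas have $R=o(1)$. By Branching they are separated by time $2\eta N$, for any $\eta>0$ and small $\delta$. Apply Separation to representatives of the equivalence classes, and let $\eta\to0$. Since $J,I_1,\dots,I_M$ are chosen independently, Condensation shows that the vectors $(L(x^l),x^l_{I_1},\dots,x^l_{I_M})$ converge jointly to independent samples from

$$\sum_kw_k\,\delta_{(L_k,\ \xi_{k1},\dots,\xi_{kM})},$$

where the $\xi_{kt}$ are independent fair bits. As this holds for any number of replicas, the $\mu$-law of $(L,x_{I_1},\dots,x_{I_M})$ converges in distribution to that random measure.

We must also control large values of $L$. Let $\langle\cdot\rangle'$ denote averaging on $\Omega$ with the factor $U_J$ omitted from the weights. This measure is independent of table $J$. Since $L\le1/U_J$,

$$\langle L\,\mathbf 1[L>K]\rangle\le\frac{\langle\mathbf 1[U_J<1/K]\rangle'}{\langle U_J\rangle'}.$$

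The numerator has mean $1/K$, and Jensen's inequality gives $E(\langle U_J\rangle')^{-1/2}\le2$. The left side thus tends to zero in probability as $K\to\infty$, uniformly in $N$. Also $\frac12\le\sum w_kL_k<\infty$ almost surely.

It follows that the posteriors at $I_1,\dots,I_M$ converge jointly as claimed. It also follows that the total variation distance $\frac12\langle|L/\langle L\rangle-1|\rangle$ between the two posteriors converges to $T$.

This distance is an upper bound for $\Delta_N$. A lower bound is the largest error at $I_1,\dots,I_M$, which converges to

$$\max_{t\le M}\Bigl|\sum_k(w_k-w_k')\xi_{kt}\Bigr|.$$

This increases to $T$ as $M\to\infty$, because every finite pattern of bits eventually occurs. Hence $\Delta_N\to T$. Since $L_1\ne L_2$ almost surely, $T>0$.

As $\alpha\downarrow\alpha_c$, we have $m\uparrow1$ and $E\sum w_k^2\to0$, while $EL_1^{3/2}$ stays bounded. The weighted law of large numbers therefore applies to $\sum w_kL_k$ and $\sum w_k|L_k-1|$. At $m=1$ we have $EL_1=1$ and $E|L_1-1|=E|U-U'|=1/3$. So $T\to1/6$. ∎

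### 5.2 Objective Symptom Values

Above the threshold, uniformly chosen symptom values are ones that the objective network finds very surprising. This is essential to the last result.

> **TYPICAL EVIDENCE.** Let $\alpha>\alpha_c$, draw $s$ from $p^*$, and remove one random arrow. Then $\Delta_N\to0$ in probability.

**Proof.** Draw $x$ from $p^*$ and let $s=x_O$. Then $x$ is a replica, and its joint law with the network is $Q$ with $m$ replaced by $1$. So (4) and Branching hold with that replacement.

For $n\le(1-\eta)N$ put

$$X_n=\sum_{y\in\Omega:\ \tau(x,y)=n}\frac{p^*(y)}{p^*(x_{\le n})}.$$

Given $O$, its expectation is that of $\sum p^*(x_{>n}\mid x_{\le n})p^*(y)$, summed over pairs with $x_O=y_O$ and $\tau=n$. Integrate out the nodes beyond $n$ in reverse order. A hidden node contributes $1$, and by (1) a symptom contributes at most $\frac12+O(\kappa^{\delta N})$. The prefixes contribute at most $e^{h(\delta)N}$. Outside a negligible event, therefore,

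$$X_n\le e^{(h(\delta)+\varepsilon)N}2^{-\alpha(N-n)}.$$

The logarithms of the entries along $x$ are independent with mean $-1/2$. By Chernoff's bound, $p^*(x_{>n}\mid x_{\le n})\ge e^{-(N-n)/2-\varepsilon N}$ outside a negligible event. Since $p^*(s)\ge p^*(x)$,

$$\mu\{y:\tau(x,y)=n\}\le\exp\bigl[(h(\delta)+2\varepsilon)N-(\alpha\ln2-\tfrac12)\eta N\bigr].$$

For small $\delta$ and $\varepsilon$ this is exponentially small. As $\eta$ is arbitrary, Branching gives $R\to1$ for a second replica $y$. Thus $L(y)=L(x)$ with high probability.

Now $L(y)\le1/U_J(y)$, which has a fixed integrable law. And $L(x)\ge\min(U_J(x),U_J(x^{(u_J)}))$ is bounded away from zero in probability. Hence $\langle|L/\langle L\rangle-1|\rangle\to0$ in probability. ∎

## 6 A MISSING NODE

> **THE COST OF A NODE.** Let $\alpha>\alpha_c$, let $s$ be uniform, and remove one random node without re-routing. For every $\varepsilon>0$, $P(\Delta_N>\frac12-\varepsilon)\to1$.

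Together with Robustness, this makes the limiting success rate of Williamson's first experiment $1$ below $\alpha_c$ and $0$ above it.

**Proof.** The plan is to replace the agent's network by $\bar p$, and then to show that $\bar p$ fits two objective networks equally well although their diagnoses conflict. It suffices to treat a fixed $v$ with $\eta N<v<(1-\eta)N$; the estimates are uniform in such $v$. Add $v$ back to $p$ as an isolated fair coin, which changes no other posterior.

*Step 1: $p(\cdot\mid s)$ and $\bar p(\cdot\mid s)$ are $o(1)$ apart in total variation.* Write $x=(x',x'')$ with $x'=x_{<v}$, and let $b=b_\rho\ge m$. All sums below are over states that agree with $s$. Given the graph and the evidence, put

$$a_1=E\sum_{x'}p^*(x')^m,\qquad a_2=E\sum_{x''}\bar p(x''\mid x')^b.$$

The second does not depend on $x'$.

Apply Likelihood with $\pi=0$ to find a probable prefix $x'$. With that prefix fixed, the part of $\bar p$ beyond $v$ is an independent network with $\pi=\rho$. Applying Likelihood again shows that for any $\varepsilon'>0$, outside a negligible event,

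$$\bar p(s)\ge e^{-\varepsilon'N}a_1^{1/m}a_2^{1/b}.\tag{6}$$

Call $x$ *bad* if some arrow out of $v$ is uneven at $x$. Form $Q'$ from $\bar p$, with exponent $m$ before $v$ and exponent $b$ from $v$ onwards. By Even Mixtures, $Q'(\text{bad})$ is negligible.

For $q=p$ or $q=\bar p$, let $X_q$ be the total $q$-probability of the bad states in $\Omega$. By subadditivity of powers,

$$X_q^m\le\sum_{x'}p^*(x')^m\Bigl(\sum_{x'':\ x\text{ bad}}q(x''\mid x')^b\Bigr)^{m/b}.$$

Let $\mathcal H$ comprise the graph, the evidence and the tables up to $v$. For $q=\bar p$, the inner sum has conditional expectation $a_2Q'(\text{bad}\mid\mathcal H,x')$ given $\mathcal H$.

For $q=p$ the conditional expectation is at most twice this. To see why, split according to the first child $j$ whose arrow is uneven, an event determined by the graph and the tables before $j$. The product of the entries before $j$ is at most $(1+2N^{-2})^N\le2$ times that for $\bar p$. Integrate out the tables from $j$ onwards in reverse order. Each mixing coefficient is determined by earlier tables, and concavity gives

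$$E(\lambda U+(1-\lambda)U')^b\le E\bar U^b.$$

Since $m/b\le1$, two applications of Jensen's inequality now yield

$$E\frac{X_q^m}{a_1a_2^{m/b}}\le\bigl(2Q'(\text{bad})\bigr)^{m/b}.$$

By (6), $X_q/\bar p(s)\to0$ in probability for both choices of $q$. On all other states $p/\bar p=1+O(1/N)$. This completes Step 1.

*Step 2: shuffling reverses some diagnosis.* Let $\mu^\circ=p^\circ(\cdot\mid s)$ and $n=(v+N)/2$. Outside a negligible event, $v$ has at least $\rho\eta N/4$ children up to $n$.

Under $Q$, given $x$ and the graph, the $p^\circ$-entries along any fixed $y$ are independent, with means at most $\bar u$. At a child of $v$ the mean is at most $\bar u-\gamma/2$. This is because the row read is equally likely to be either of two rows of $p^*$, at most one of which is tilted.

Apply Hoeffding's inequality and a union bound as in Branching. For small $\delta$, outside a negligible event, every $y_{\le n}$ within $\delta N$ of $x_{\le n}$ has $p^\circ$-entries summing to at most $n\bar u-\gamma\rho\eta N/16$. But replicas of $\mu^\circ$ satisfy (4). By transfer, a replica of $\mu$ and a replica of $\mu^\circ$ are therefore separated by time $n$ with high probability. So are inequivalent replicas of the same network, by Condensation and Branching.

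Take $K$ replicas from each network, and choose representatives of their equivalence classes. Let $S$ be the set of hidden nodes beyond $n$ at which all the $\mu$-representatives equal $1$ and all the $\mu^\circ$-representatives equal $0$. By Separation, $|S|\ge c_KN$ with high probability, for some $c_K>0$.

By Condensation, a further replica of either network is equivalent to one of its first $K$ with limiting probability $1-\varepsilon_K$, where $\varepsilon_K\to0$. It then differs from a representative in $o(N)$ places. So the average over $S$ of $\mu(x_i=1)-\mu^\circ(x_i=1)$ has expectation at least $1-2\varepsilon_K-o(1)$. Letting $K\to\infty$,

$$\max_{i\in H\setminus\{v\}}\bigl|\mu(x_i=1)-\mu^\circ(x_i=1)\bigr|\to1\quad\text{in probability.}\tag{7}$$

*Step 3.* Condition on everything except the order of the rows within each pair. Then $\bar p$ is fixed, while $p^*$ and $p^\circ$ are independent and identically distributed. Let $\Delta^*$ and $\Delta^\circ$ be the errors of $\bar p$ relative to these two networks. By Jensen's inequality and (7),

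$$P\bigl(\Delta^*\le\tfrac12-\varepsilon\bigr)^2\le P\bigl(\Delta^*\le\tfrac12-\varepsilon,\ \Delta^\circ\le\tfrac12-\varepsilon\bigr)\to0.$$

By Step 1, $\Delta_N-\Delta^*\to0$ in probability, and the result follows. ∎

## 7 CONCLUSION

In these random networks, whether one omitted cause spoils a diagnosis from uniformly chosen symptoms depends on how much is observed. With half the variables observed, the omission is asymptotically harmless. With three quarters observed, and no re-routing, it ruins the diagnosis with probability tending to one. The results are limits and do not conflict with Williamson's data for ten nodes, but they refute the extrapolation from those data.

They offer little comfort to the subjective interpretation that he criticises. Below the threshold the damaged network succeeds because nearly every posterior is close to $1/2$, and the exceptions lie too early in the causal order to feel the damage. A high success rate in this experiment therefore says little about the quality of the agent's causal knowledge.

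I have not treated $\alpha=\alpha_c$, sparse graphs, or the mixed damage of Williamson's Figure 10. Above the threshold, the effects of re-routing, of perturbation, and of a missing node when the symptoms are drawn from $p^*$ remain to be determined.
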